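# Sharp Limits of Multi-Split Corrections for a Black-Box Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Shen and Pan test feature relevance by repeating a holdout test over $U$ random splits. They combine the p-values with the $q$-order or the Hommel correction, both designed for arbitrary dependence. This article determines how far these corrections can be reduced when the learner is arbitrary. We work under the central limit conditions of their test, with deterministic tuning and an estimation fraction tending to $\zeta>0$. The sample size tends to infinity first, and then the level $\alpha$ tends to zero. For fixed $U$, the worst-case Type I error of the $q$-order test has exact order $\alpha(\log(1/\alpha))^{-(q-1)/2}$. The Hommel test has Type I error $(1+o(1))\alpha/\sum_{q\le U}q^{-1}$ for every learner, so its harmonic factor is asymptotically unnecessary. When $U\to\infty$, the smallest universally valid critical value for the median statistic is $z_\alpha-2\Phi^{-1}(3/4)\sqrt\zeta+o(1)$, below the single-split value $z_\alpha$. The upper bounds need neither stability of the learner nor a joint limit law. An explicit family of learners gives the matching lower bounds.

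## I. Introduction

Sample splitting turns a black-box learner into a significance test: one part of the data fits the model and the other evaluates it. The outcome depends on the split, so the test is usually repeated and the p-values are combined. Dai, Shen and Pan [1] prove that their combined one-split tests have asymptotic Type I error at most $\alpha$. They also remark that their Type II error bound could be improved if the dependence among the p-values were known.

That dependence is determined by the black box, which may be highly unstable. One might therefore expect that it can be as unfavorable as the corrections assume. We show that random splitting itself restricts the dependence, and we measure the restriction.

### A. Existing results and their limitations

Let $P_{(1)}\le\dots\le P_{(U)}$ be ordered p-values and let $C_U=\sum_{q\le U}1/q$. Rüger [2] and Hommel [3] showed that $UP_{(q)}/q$ and $C_U\min_q UP_{(q)}/q$ are valid, with constants that are sharp under arbitrary dependence. Quantile rules of this kind, including twice the median, are standard for repeated splitting [4], [5]. Improved rules exist for arbitrary [6] and for exchangeable p-values [7], although exchangeability does not remove the factor two for the mean [8].

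Other results assume more about the joint law. The Simes test [9], which omits $C_U$, is valid under positive regression dependence [10]. Joint normality is used in [11]. Guo and Shah [12] calibrate the combined statistic by subsampling, assuming that it has a limit law.

Closest in spirit are worst-case analyses of cross-validation over all learners [13]–[15]. These give bounds on mean squared errors and variances, and [15] also searches numerically for learners with large tail quantiles.

**Limitations of existing works.** (i) Marginal validity and exchangeability allow identical p-values, so they cannot give $\mathbb P(P_{(q)}\le t)=o(t)$. (ii) Conditions on the joint law are hard to check for a black box. (iii) Variance bounds do not determine Type I errors at small levels.

### B. Our contributions

All results are under the assumptions of Section II, in the limit of large samples followed by small levels.

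- For fixed $U$, we find the worst-case Type I error of every $q$-order test up to a constant factor (Theorem 1).
- For fixed $U$, we show that $C_U$ can be replaced by $1+O((\log(1/\alpha))^{-1/2})$, and by no constant below one (Corollary 2).
- For $U\to\infty$, we find the optimal critical value of every quantile rule up to $o(1)$ (Theorem 3).

Section II describes the tests. Section III states the results and the lemma behind them. Section IV constructs the least favorable learners, and Section V concludes. Proofs are in the Appendix.

## II. The combined black-box tests

The dataset $\mathcal D$ consists of $N$ i.i.d. pairs $(X_i,Y_i)$. A split shuffles $\mathcal D$ and divides it into an estimation subset of size $n$ and an inference subset of size $m=N-n$. The sizes are deterministic, with
$$m\to\infty,\qquad n/N\to\zeta\in(0,1].$$
The log-ratio scheme of [1] has $\zeta=1$.

The estimation subset is used to fit a predictor $\hat f$ on all features and a predictor $\hat g$ with the hypothesized features masked. For a loss $l$ and an inference observation $j$, put
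$$\Delta_j=l(\hat f(X_j),Y_j)-l(\hat g(X_j),Y_j)+\rho_n\varepsilon_j .$$
Here $\rho_n\ge0$ is deterministic and the $\varepsilon_j$ are independent $N(0,1)$ variables. With $\hat\sigma$ the sample standard deviation of the $\Delta_j$, the statistic and p-value are
$$T=-\frac{\sum_j\Delta_j}{\sqrt m\,\hat\sigma},\qquad P=\bar\Phi(T),\qquad \bar\Phi=1-\Phi .$$
Our sign is opposite to that of [1], so large values are significant. Write $z_\alpha=\bar\Phi^{-1}(\alpha)$. Let $\mathcal E$ denote the estimation subset together with the learner's random seed.

**Assumption A** (Negligible bias). $\sqrt m\,\mathbb E(\Delta_1\mid\mathcal E)\to0$ in probability.

**Assumption B** (Lyapunov condition). For some $\mu>0$, $m^{-\mu}\mathbb E(|\Delta_1|^{2+2\mu}\mid\mathcal E)\to0$ in probability.

**Assumption C** (Variance condition). $\operatorname{Var}(\Delta_1\mid\mathcal E)\to\sigma^2>0$ in probability.

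Assumptions B and C are those of [1]. Under the null hypothesis of equal optimal risks, Assumption A follows from their regret condition $O_p(n^{-\gamma})$ and their splitting condition $m=o(n^{2\gamma})$. A null distribution, loss, learner and sequence $\rho_n$ satisfying A–C form an *admissible problem*.

Repeating the split with fresh shuffles, seeds and noise gives $T_1,\dots,T_U$ and $P_1,\dots,P_U$. The $q$-order test rejects if $P_{(q)}\le q\alpha/U$. The Hommel test rejects if $C_U\min_qUP_{(q)}/q\le\alpha$.

## III. Type I error analysis

Suprema in this section are over admissible problems, for any given sequence of split sizes as above.

### A. A fixed number of splits

Define
$$S_{q,U}(t)=\sup\ \limsup_{N\to\infty}\mathbb P(P_{(q)}\le t).$$

**Theorem 1** (Worst-case Type I error of the $q$-order test). *Fix $1\le q\le U$. There are $c,C,t_0>0$, depending only on $U$ and $\zeta$, such that for $0<t\le t_0$,*
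$$\frac{c\,t}{(\log(1/t))^{(q-1)/2}}\le S_{q,U}(t)\le\frac{C\,t}{(\log(1/t))^{(q-1)/2}}.$$

Thus the cutoff $q\alpha/U$ can be raised to order $\alpha(\log(1/\alpha))^{(q-1)/2}$, and no further. The case $q=U=2$ says that two random splits are asymptotically tail independent for every learner.

**Corollary 2** (Type I error of the Simes and Hommel tests). *Fix $U$. There are $C,\alpha_0>0$, depending only on $U$ and $\zeta$, such that for $0<\alpha\le\alpha_0$ and every admissible problem,*
$$\limsup_{N\to\infty}\Big|\mathbb P\Big(\min_q \frac Uq P_{(q)}\le\alpha\Big)-\alpha\Big|\le\frac{C\alpha}{\sqrt{\log(1/\alpha)}}.$$

Applying this at level $\alpha/C_U$ shows that the Hommel test uses only a fraction $(1+o(1))/C_U$ of its nominal level.

### B. Many splits

Let $U=U_N\to\infty$ and fix $\theta\in(0,1)$. Define
$$S_\theta(t)=\sup\ \limsup_{N\to\infty}\mathbb P(P_{(\lceil\theta U\rceil)}\le t),\qquad c_\theta=2\sqrt\zeta\;\Phi^{-1}\Big(\frac{1+\theta}2\Big).$$

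**Theorem 3** (Optimal critical value). *For $0<c<c_\theta<c'$ there are $C_1,C_2>0$ such that, for all large $z$,*
$$C_1\bar\Phi(z+c')\le S_\theta(\bar\Phi(z))\le C_2\bar\Phi(z+c).\tag{1}$$
*Consequently, as $t\to0$ and $\alpha\to0$,*
$$S_\theta(t)=t\exp\big\{-(c_\theta+o(1))\sqrt{2\log(1/t)}\big\},$$
$$\inf\{z:S_\theta(\bar\Phi(z))\le\alpha\}=z_\alpha-c_\theta+o(1).$$

The twice-the-median rule compares the median of the $T_u$ with $z_{\alpha/2}=z_\alpha+o(1)$. Theorem 3 lowers this value by $c_{1/2}\approx1.349\sqrt\zeta$ and shows that no larger constant reduction is valid.

### C. Role of random splitting

The upper bounds compare splits whose inference subsets overlap. We organize them into a *block design*.

A design has finitely many groups. Group $a$ consists of $s$ blocks, each with $\lfloor\tau_a^2m\rfloor$ observations. A *configuration* $\omega$ selects $r$ blocks from each group. It also contains a core block, shared by all configurations, that brings its size to $m$. All blocks are disjoint. The design exists for large $N$ if
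$$r\sum_a\tau_a^2\le1,\qquad(1-\zeta)(s-r)\sum_a\tau_a^2<\zeta.\tag{2}$$

Assign observations to blocks by a uniform random permutation. For every $\omega$, run the test with inference subset $\omega$ and fresh ordering, seed and noise, obtaining $T_\omega$. Each configuration is marginally a uniform split. Hence
$$G(z):=\mathbb P(T\ge z\mid\mathcal D)=\mathbb E\big(\text{fraction of }\omega\text{ with }T_\omega\ge z\mid\mathcal D\big).\tag{3}$$
Given $\mathcal D$, the number of $u\le U$ with $T_u\ge z$ is $\mathrm{Bin}(U,G(z))$.

For a block $b\in\omega$ and a set of blocks $B\subseteq\omega$, put
$$x_{\omega,b}=-\frac1{\sigma\sqrt m}\sum_{j\in b}\Delta_{\omega,j},\qquad x_\omega(B)=\sum_{b\in B}x_{\omega,b}.$$

**Lemma 4** (Splicing). *Fix a design and an admissible problem, and let $N\to\infty$.*

*(i) For each $\omega$, $T_\omega-x_\omega(\omega)\to0$ in probability. The variables $(x_{\omega,b})_{b\in\omega}$ converge in law to independent centered normals with variances $\lim|b|/m$.*

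*(ii) For all $\omega,\omega'$ and $B\subseteq\omega\cap\omega'$, the splice*
$$x_\omega(\omega\setminus B)+x_{\omega'}(B)\tag{4}$$
*converges in law to $N(0,1)$.*

Suppose that $x_\omega(\omega)\ge z$ and the splice (4) is at most $z+\delta$. Subtracting gives
$$x_{\omega'}(B)\le x_\omega(B)+\delta.\tag{5}$$
Moreover, for $z,\delta\ge 0$,
$$\bar\Phi(z+\delta)\le e^{-z\delta}\,\bar\Phi(z).\tag{6}$$
So two highly significant splits must nearly agree on the blocks they share, outside an event much rarer than significance. The Appendix uses this agreement in place of a stability assumption.

## IV. Least favorable learners

The construction borrows threshold decoding of a random code from information theory [16]. Let $X$ be uniform on $[0,1]^2$ and let $Y$ be an independent fair sign. We test the first coordinate under misclassification loss.

Let $h_i(X)\in\{\pm1\}$ encode the $i$th binary digit of the second coordinate. The variables $\xi_{ji}=Y_jh_i(X_j)$ are then independent fair signs. Given a large $z$, a width $w>0$ and $\eta\in(0,1/2]$, define $z'$, $A$, $\pi$ and $M$ by
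$$\zeta z'+(1-\zeta)(z+w)=z+w/2,\qquad A=nz'/\sqrt m,$$
$$\pi=\mathbb P(\xi_{11}+\dots+\xi_{n1}\ge A),\qquad M=\lfloor\eta/\pi\rfloor .$$

Candidate $i\le M$ *passes* in a split if the sum of $\xi_{ji}$ over the estimation subset is at least $A$. Let $I$ be the first passing candidate, or $I=1$ if none passes. Set $\hat f=h_I$ and $\hat g=-h_I$, and take any positive $\rho_n\to0$.

Every classifier has risk $1/2$, so the null hypothesis holds and both regrets are zero. Also $\Delta_j=-\xi_{jI}+\rho_n\varepsilon_j$. The problem is therefore admissible, and it satisfies the original assumptions of [1] with $\gamma=1$. Appendix D shows that $w=1/z$ gives the lower bound of Theorem 1, and $w=c'$ gives that of Theorem 3.

## V. Conclusions

At small levels, the combined tests of [1] guard against dependence that no learner can produce on random splits.

**Strengths.** (i) The upper bounds use only the conditions that justify a single split. (ii) They are matched in order for fixed $U$, and in the constant $c_\theta$ for many splits.

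**Limitations.** (i) The constants are large and unoptimized, so the results do not justify dropping a correction at $\alpha=0.05$. (ii) The least favorable learners are artificial, depend on the level, and use a vanishing perturbation. (iii) The two-split test and the data-adaptive tuning of [1] are not covered.

## Appendix

### A. Proof of Lemma 4

Given $\mathcal E$, the $\Delta_j$ are i.i.d. Assumptions A–C give $\hat\sigma\to\sigma$ and $\max_j|\Delta_j|/\sqrt m\to0$ in probability. Lyapunov's theorem, applied conditionally to each block, then gives (i).

For (ii), we may assume $\omega'\ne\omega$. Condition on everything except the observations in $B$ and the noise used by $\omega'$. Neither learner was trained on $B$, so this fixes $x_\omega(\omega\setminus B)$ and the predictors of $\omega'$. Let $\beta=\lim\sum_{b\in B}|b|/m$. By Lyapunov's theorem, the conditional characteristic function of $x_{\omega'}(B)$ tends in probability to that of $N(0,\beta)$. By (i), $x_\omega(\omega\setminus B)$ tends in law to $N(0,1-\beta)$. The characteristic function of their sum therefore tends to that of $N(0,1)$. ∎

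### B. Upper bound in Theorem 1 and proof of Corollary 2

Let $t=\bar\Phi(z)$ with $z\ge1$. We show that there are $C,k_0$, depending only on $\zeta$, such that for all integers $k\ge k_0$,
$$\limsup_N\mathbb E\big(G(z)-Ck^{40}/z\big)_+\le te^{-k}.\tag{7}$$
Since $G\le1$, we may assume $k^{40}/z\le\sqrt\zeta/2$.

*The design.* Take $s=3$ and $r=2$, with groups arranged in levels $j=0,\dots,J$. Put $k_j=2^jk$. Level $j$ has $K_j=k_j^{12}$ groups, each with parameter $\tau_j=k_j^{34}/z$. Set
$$\delta_j=5K_j/z,\qquad w_j=k_j^{35}/z,\qquad\lambda_j=k_j^{36}/z,\qquad\nu_j=\sqrt{K_j}\,\tau_j=k_j^{40}/z.$$
Let $J$ be the largest index with $\nu_J\le\sqrt\zeta/2$. Then $\sum_j\nu_j^2\le\zeta/2$, so (2) holds. Also $\nu_J\ge2^{-41}\sqrt\zeta$.

A *$j$-fiber* is the set of configurations with prescribed choices in all groups above level $j$. At most $2K_j$ groups vary within it. Its *upper part* consists of the core and the selected blocks above level $j$.

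Call $\omega$ *good* if $x_\omega(\omega)\ge z$ and the following hold for every $j$.

- **(G1)** The splice (4) is at most $z+\delta_j$ whenever $\omega'$ is in the $j$-fiber of $\omega$, and $B$ is either the upper part or a single common block of level at most $j$.
- **(G2)** Let $d_a$ be the difference between the two values $x_{\omega,b}$ in group $a$. Over the groups of level $j$, $\max_a|d_a|\le w_j$ and $\sum_ad_a^2\ge\nu_j^2$.

Condition (G1) involves at most $9^{K_j}(4K_j+1)\le e^{4K_j}$ splices. By Lemma 4 and (6), it fails at level $j$ with limiting probability at most $te^{-K_j}$.

In the limit, the $d_a$ of level $j$ are independent $N(0,2\tau_j^2)$ variables, independent of $x_\omega(\omega)$. Normal and chi-squared tail bounds then give, for $k\ge k_0$,
$$\limsup_N\mathbb P(T_\omega\ge z,\ \omega\text{ not good})\le t\sum_j\big(e^{-K_j}+2K_je^{-k_j^2/4}+e^{-K_j/16}\big)\le te^{-k}.$$
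By (3), the next deterministic lemma implies (7). Its proof applies Fourier smoothing, in the tradition of Esseen [17], one level at a time.

**Lemma 5.** *For any array $(x_{\omega,b})$, the fraction of good configurations is at most $C\lambda_0$, where $C$ depends only on $\zeta$.*

*Proof.* Call a fiber *live* if it contains a good configuration, and fix a good $\omega^F$ in each live fiber $F$. For a $j$-fiber with $j<J$, let $F^+$ be the $(j+1)$-fiber containing it.

By (5), two good members of a $j$-fiber agree within $\delta_j$ on each common block of level at most $j$. Their totals over the upper part also agree within $\delta_j$. Taking $\omega'=\omega$ in (G1) shows that every good $\omega$ has $x_\omega(\omega)\in[z,z+\delta_0]$.

*Step 1 (Common block values).* For each live $j$-fiber $F$, we define $y_b^F$ for all blocks of level at most $j$, working down from $j=J$. If $b\in\omega^F$, put $y_b^F=x_{\omega^F,b}$.

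Now let $b$ be the remaining block in a group of level $i\le j$. Let $I_b$ be the interval of points within $2w_i$ of both other values in that group. It is nonempty by (G2). Define $y_b^F$ as the projection onto $I_b$ of the following target:

- $x_{\omega,b}$, for some good $\omega\in F$ containing $b$, if there is one;
- otherwise $y_b^{F^+}$, or $0$ if $j=J$.

These values have three properties:

(a) Values within a group of level $i$ differ by at most $2w_i$.

(b) $|y_b^F-x_{\omega,b}|\le2\delta_j$ for every good $\omega\in F$ containing $b$.

(c) $|y_b^F-y_b^{F^+}|\le4\delta_{j+1}$ if $j<J$.

Property (a) holds by construction, and (b) is immediate for $b\in\omega^F$. For the remaining block, the configuration supplying the target shares a block $b'$ of that group with $\omega^F$. The target is therefore within $w_i+\delta_j$ of $y^F_{b'}$. Since $I_b$ contains $[y_{b'}^F-w_i,y_{b'}^F+w_i]$, projection moves the target by at most $\delta_j$. This proves (b).

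If some good member of $F$ contains $b$, then (c) follows from (b) for $F$ and $F^+$. Otherwise the target is $y_b^{F^+}$. It lies within $2w_i$ of the other two $F^+$-values in its group, and these lie within $2\delta_{j+1}$ of the corresponding $F$-values. Projection thus moves it by at most $2\delta_{j+1}$, proving (c).

*Step 2 (Additive approximations).* Let $L_j$ be the union of the live $j$-fibers, so $L_j\subseteq L_{j+1}$. For $\omega$ in a live $j$-fiber $F$, define
$$\ell_j(\omega)=x_{\omega^F}(\text{upper part of }F)+\sum_{b\in\omega:\ \text{level}\le j}y_b^F .$$
Then $\ell_j(\omega^F)=x_{\omega^F}(\omega^F)$. By (b),
$$|\ell_j(\omega)-x_\omega(\omega)|\le9K_j\delta_j\quad\text{for good }\omega.\tag{8}$$
Apply (8) at level $j+1$ to $\omega^F$, and then move across $F$ using (c) and (a). For $j<J$ this gives
$$|\ell_j-\ell_{j+1}|\le Ck_j^{24}/z,\qquad|\ell_{j+1}-z|\le Ck_j^{47}/z\qquad\text{on }L_j.\tag{9}$$

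*Step 3 (Induction over levels).* Let $\mathsf P$ and $\mathsf E$ refer to a uniform configuration, and let $\varphi_\lambda$ be the $N(0,\lambda^2)$ density. Put
$$Q_j=\sup_x\mathsf E\big[1_{L_j}\,\varphi_{\lambda_j}(\ell_j-x)\big].$$
Covering the range in (9) by intervals of length $\lambda_{j+1}$ gives
$$\mathsf P(L_j)\le CQ_{j+1}k_j^{47}/z.\tag{10}$$

On a live $j$-fiber $F$, $\ell_j$ is a sum of independent group contributions. Each contribution of level $j$ takes three equally likely values, two of which differ by the $d_a$ of $\omega^F$. For $|ud_a|\le1$, its characteristic function has modulus at most
$$\big(1+2|\cos(ud_a/2)|\big)/3\le e^{-u^2d_a^2/20}.$$
By (G2),
$$|\mathsf E(e^{iu\ell_j}\mid F)|\le e^{-u^2\nu_j^2/20}\qquad\text{for }|u|\le1/w_j.\tag{11}$$

We also have
$$0\le e^{-\lambda_j^2u^2/2}-e^{-\lambda_{j+1}^2u^2/2}\le\min\big(\lambda_{j+1}^2u^2,\ e^{-\lambda_j^2u^2/2}\big).$$
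Since $\lambda_j/w_j=k_j$, Fourier inversion gives, for every $x$,
$$\big|\mathsf E[(\varphi_{\lambda_j}-\varphi_{\lambda_{j+1}})(\ell_j-x)\mid F]\big|\le C\lambda_j^2/\nu_j^3+Ce^{-k_j^2/2}/\lambda_j\le Czk_j^{-48}.$$
By (9), replacing $\ell_j$ with $\ell_{j+1}$ inside $\varphi_{\lambda_{j+1}}$ costs at most $Ck_j^{24}/(z\lambda_j^2)=Czk_j^{-48}$. Averaging over live fibers and using (10),
$$Q_j\le Q_{j+1}+Czk_j^{-48}\,\mathsf P(L_j)\le(1+C/k_j)\,Q_{j+1}.$$

At the top level, (11) gives $Q_J\le C(1+k_J^4e^{-k_J^2/2})/\nu_J\le C$. Since $\sum_j1/k_j\le2$, it follows that $Q_0\le C$. By (8), every good $\omega$ has $|\ell_0(\omega)-z|\le C\lambda_0$. The fraction of good configurations is therefore at most $C\lambda_0Q_0\le C\lambda_0$. ∎

*Completion of the upper bound.* We have $\mathbb P(P_{(q)}\le t)\le\binom Uq\mathbb EG^q$ and $\mathbb EG\to t$. This settles $q=1$. For $q\ge2$, use
$$G^q=q(q-1)\int_0^1(G-y)_+\,y^{q-2}\,dy.$$
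The reverse Fatou lemma and (7) give
$$\limsup_N\mathbb EG^q\le q\,t\,(C/z)^{q-1}\Big(k_0^{40(q-1)}+\sum_{k\ge k_0}(k+1)^{40(q-1)}e^{-k}\Big).$$
The series converges and $z\sim\sqrt{2\log(1/t)}$, which proves the bound. ∎

*Proof of Corollary 2.* The rejection probability is at most
$$U\,\mathbb P(P_1\le\alpha/U)+\sum_{q\ge2}\mathbb P(P_{(q)}\le q\alpha/U).$$
By Bonferroni's inequality it is at least
$$U\,\mathbb P(P_1\le\alpha/U)-\binom U2\mathbb P(P_1\le\alpha/U,\ P_2\le\alpha/U).$$
The first term of each bound tends to $\alpha$, and Theorem 1 controls the other terms. ∎

### C. Upper bound in Theorem 3

Fix $0<c<c_\theta$. Choose integers $2\le r<s$ such that $v=1-r/s$ satisfies
$$v<\zeta,\qquad\theta_0:=2\Phi\big(c/(2\sqrt v)\big)-1<\theta.$$
Put $\eta=(\theta-\theta_0)/4$. Use $K$ groups with $\tau_a^2=1/(rK)$, so that (2) holds.

Let $V_a(x_\omega)$ be the sample variance of the $r$ values $x_{\omega,b}$ in group $a$, and put $w=K^{-2/5}$. Call $\omega$ *regular* if these values differ by at most $w$ within every group and
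$$\Big|\sum_aV_a(x_\omega)-1/r\Big|\le K^{-1/4}.$$

We use the permutational central limit theorem [18] in the following form. Let $a_1,\dots,a_m$ be uniformly bounded, with sum zero and mean square tending to $a^2$. Let $d_1,\dots,d_m$ have sample variance tending to one, with $\max_j|d_j-\bar d|=o(\sqrt m)$. Then $m^{-1/2}\sum_ja_jd_{\Pi(j)}$ tends in law to $N(0,a^2)$ for a uniform permutation $\Pi$.

Given $\mathcal D$, the inference subset of $\omega$ and its values $\Delta_j$, the division into blocks is uniform. By this theorem and Appendix A, the within-group contrasts converge conditionally to those of independent $N(0,1/(rK))$ variables. Hence
$$\mathbb P(\omega\text{ not regular}\mid\mathcal D)\to\eta_K\quad\text{in probability},\tag{12}$$
where $\eta_K$ is a constant. Normal tail bounds and Chebyshev's inequality show that $\eta_K\to0$ as $K\to\infty$.

**Lemma 6.** *There is $K_0=K_0(c,r,s,\eta)$ with the following property. For $K\ge K_0$, any $z$, and any array whose splices are all at most $z+c$, the set $\mathcal A$ of regular $\omega$ with $x_\omega(\omega)\ge z$ has density at most $\theta_0+\eta$.*

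Assume the lemma, and fix $K\ge K_0$ with $\eta_K<\eta$. Let $\mathcal B$ be the event that some splice exceeds $z+c$. Lemma 4 gives $\limsup_N\mathbb P(\mathcal B)\le C\bar\Phi(z+c)$, where $C$ is the number of splices. By (3) and (12),
$$G(z)\le\theta_0+\eta+\eta_K+\mathbb P(\mathcal B\mid\mathcal D)+o_p(1).$$
Markov's inequality yields
$$\limsup_N\mathbb P(G(z)\ge\theta-\eta)\le C\bar\Phi(z+c)/\eta.$$
When $G(z)<\theta-\eta$, a $\mathrm{Bin}(U,G(z))$ variable reaches $\theta U$ with probability at most $e^{-2\eta^2U}\to0$. This proves the upper bound in (1).

*Proof of Lemma 6.* Suppose that $\mathcal A$ has density above $\theta_0+\eta$ along a sequence $K\to\infty$. For $\omega,\omega'\in\mathcal A$,
$$\sum_{b\in\omega\cap\omega'}|x_{\omega,b}-x_{\omega',b}|\le2c,\qquad x_{\omega'}(\omega'\setminus\omega)-x_\omega(\omega\setminus\omega')\le c.\tag{13}$$
The first inequality is (5), applied in both directions to the blocks with a positive difference. The second follows by subtracting $x_\omega(\omega)\ge z$ from the splice $x_{\omega'}(\omega'\setminus\omega)+x_\omega(\omega\cap\omega')\le z+c$.

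*Step 1 (Common block values).* Consider the uniform law on $\mathcal A$. By subadditivity of entropy, the Kullback–Leibler divergences of its group marginals from uniform sum to at most $\log(1/\eta)$. By Pinsker's inequality, after discarding $O(1)$ groups, every choice in every remaining group has probability at least $1/(2\binom sr)$.

Independent sampling from $\mathcal A$ therefore produces $H=O(\log K)$ members $\omega_1,\dots,\omega_H$ that together display every choice in every remaining group. For a block $b$ in these groups, set $y_b=x_{\omega_i,b}$, using the first $\omega_i$ that contains $b$. For $\omega\in\mathcal A$, put
$$e_\omega(a)=\sum_{b\in\omega\text{ in group }a}|x_{\omega,b}-y_b|.$$
By (13), $\sum_ae_\omega(a)\le2cH$.

Discard also the groups where the $y_b$ have range above $2w$. In such a group, some regular $\omega_i$ contains both extreme blocks, so $e_{\omega_i}(a)>w$. At most $2cH^2/w$ groups are lost in this way.

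For each retained group, let $\ell_a(\omega)$ be the sum of its selected $y_b$, centered under the uniform law $\mathsf P$ on configurations. Put $\ell=\sum_a\ell_a$, and note that $|\ell_a|\le2rw$. If $\omega,\omega'\in\mathcal A$ differ only on a set $\Gamma$ of retained groups, (13) gives
$$|\ell(\omega')-\ell(\omega)|\le c+\sum_{a\in\Gamma}\big(e_\omega(a)+e_{\omega'}(a)\big).\tag{14}$$

*Step 2 (Variance).* Let $W_a(\omega)$ be the sample variance of the selected $y_b$ in a retained group. For $\omega\in\mathcal A$, the discarded groups contribute $O(H^2w)$ to $\sum_aV_a(x_\omega)$. On retained groups, $|W_a(\omega)-V_a(x_\omega)|=O(w)e_\omega(a)$. Hence $\sum_aW_a=1/r+o(1)$ uniformly on $\mathcal A$.

Under $\mathsf P$, this sum has variance $O(Kw^4)=o(1)$. Since $\mathsf P(\mathcal A)\ge\eta$, its mean tends to $1/r$. The variance formula for sampling without replacement gives $\operatorname{Var}\ell_a=rv\,\mathsf EW_a$. Thus $\operatorname{Var}\ell\to v$. As the summands are uniformly $O(w)$, $\ell$ tends in law to $N(0,v)$, and $\sum_a\ell_a^2\to v$ in probability.

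*Step 3 (Shifting $\ell$ by changing few groups).* Fix $\epsilon,R>0$, and let $h$ range over $\epsilon\mathbb Z\cap[-R,R]$. For large $K$, let $\mathsf P_h$ be the law with density $\prod_a(1+h\ell_a/v)$ relative to $\mathsf P$.

Draw $\omega^0\sim\mathsf P$. Obtain each $\omega^h\sim\mathsf P_h$ by maximal coupling in every group, independently across groups and across $h$ given $\omega^0$. Conditional on either $\omega^0$ or $\omega^h$, a retained group changes with probability $O(w)$. Discarded groups never change.

The difference $\ell(\omega^h)-\ell(\omega^0)$ has mean $h+o(1)$ and variance $O(Kw^3)=o(1)$. It therefore tends to $h$ in probability.

Given $\omega^h$, each group differs from that of $\omega^{h'}$ with probability $O(w)$. On the event that both configurations lie in $\mathcal A$, the sum in (14) thus has expectation $O(wH)=o(1)$. Consequently, with probability tending to one,
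$$\operatorname{diam}\{h:\omega^h\in\mathcal A\}\le c+\epsilon.\tag{15}$$

Taylor expansion gives $\log(d\mathsf P_h/d\mathsf P)=h\ell/v-h^2/(2v)+o_{\mathsf P}(1)$. Since the limit law of $\ell$ is continuous,
$$\mathsf P\big(\mathcal A,\ \ell\in[h,h+\epsilon)\big)\le e^{R\epsilon/v}e^{-h^2/(2v)}\Pr\big(\omega^h\in\mathcal A,\ \ell(\omega^0)\in[0,\epsilon)\big)+o(1).$$
Summing over $h$ and using (15),
$$\limsup_K\mathsf P(\mathcal A)\le2\bar\Phi\Big(\frac{R-\epsilon}{\sqrt v}\Big)+e^{R\epsilon/v}\max_{I}\sum_{h\in\epsilon\mathbb Z\cap I}\frac{\epsilon\,e^{-h^2/(2v)}}{\sqrt{2\pi v}},$$
where $I$ ranges over closed intervals of length $c+\epsilon$.

Let $\epsilon\to0$ and then $R\to\infty$. The right side tends to the largest $N(0,v)$ probability of an interval of length $c$, which is $\theta_0$. This contradicts the assumed density of $\mathcal A$. ∎

### D. Lower bounds in Theorems 1 and 3

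Use the learner of Section IV. Throughout, $\eta$ is fixed, $w$ is bounded, $z$ is large, and then $N\to\infty$. In particular, $z'\ge z/2$.

Since $A<n$, Hoeffding's inequality gives $0<\pi\le e^{-z'^2n/(2m)}\le\eta/2$. Hence $\eta/2\le M\pi\le\eta$. In each split, $T$ differs by $o_p(1)$ from $m^{-1/2}$ times the inference sum of the chosen candidate.

*The first split.* Let $E_i$ be the event that, in split 1, candidate $i$ has estimation sum in $[A,A+\eta\sqrt m]$ and inference sum in $\sqrt m\,[z+w,z+w+\eta]$.

For a sum of $n$ fair signs and an attainable $x\ge A$, the ratio of the masses at $x+2$ and $x$ is
$$\frac{n-x}{n+x+2}\le1-\frac{z'}{\sqrt m}.$$
Given that the sum reaches $A$, it therefore exceeds $A+\eta\sqrt m$ with probability at most $e^{-z'\eta/2}+o(1)\le1/2$. The inference sum is independent of it, and lies in its interval with probability at least $\bar\Phi(z+w)/2$, by the central limit theorem and (6). Thus
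$$\sum_{i\le M}\mathbb P(E_i)\ge\eta\,\bar\Phi(z+w)/8.\tag{16}$$

*The other splits.* Condition on split 1 and on the signs of candidate $i$, with $E_i$ holding. The inference sums of this candidate in the other splits are i.i.d. affine images of a hypergeometric variable whose variance tends to infinity. After division by $\sqrt m$, they are asymptotically normal, uniformly over $E_i$. The limiting variance is $\zeta$. By the choice of $z'$, the mean lies within $o(1)$ of $z+w/2+[0,2\eta]$.

Say that a split *fits* $i$ if this normalized sum lies in $[z+\eta w,z+w]$. This has conditional probability at least $\kappa-o(1)$, where
$$\kappa=\inf_{0\le x\le2\eta}\mathbb P\big(N(x,\zeta)\in[-w/2+\eta w,\ w/2]\big).$$
In a split that fits $i$, the inference sum is no larger than in split 1. The estimation sum is then no smaller, so candidate $i$ passes.

The other candidates are independent of candidate $i$ and of the splits. In any given split, one of them passes with probability at most $M\pi\le\eta$.

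*Theorem 1.* Take $w=1/z$ and $\eta=1/(2q)$, so $\kappa\ge c/z$. Consider the event that $E_i$ holds, splits $2,\dots,q$ fit $i$, and no other candidate passes in splits $1,\dots,q$. These events are disjoint over $i$. On their union, $T_1,\dots,T_q\ge z$ except with probability $o(1)$. By (16),
$$\liminf_N\mathbb P\big(P_{(q)}\le\bar\Phi(z)\big)\ge\frac\eta{16}\,\bar\Phi(z+1/z)\,\kappa^{q-1}\ge c\,\bar\Phi(z)\,z^{-(q-1)}.$$
This is the lower bound of Theorem 1.

*Theorem 3.* Take $w=c'$. As $\eta\to0$, $\kappa$ tends to $2\Phi(c'/(2\sqrt\zeta))-1>\theta$. Choose $\eta$ with $\kappa-\sqrt\eta>\theta$ and $\eta+\sqrt\eta<1/2$.

Given $E_i$, the fraction of splits that fit $i$ is at least $\kappa-o_p(1)$. By Markov's inequality, with conditional probability at least $1-\eta-\sqrt\eta$, no other candidate passes in split 1, and other candidates pass in at most a fraction $\sqrt\eta$ of all splits. The resulting events are again disjoint over $i$.

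The fraction of splits in which $T_u$ differs from its normalized inference sum by more than $\eta w$ is $o_p(1)$. Hence, by (16),
$$\liminf_N\mathbb P\big(P_{(\lceil\theta U\rceil)}\le\bar\Phi(z)\big)\ge\eta\,\bar\Phi(z+c')/16 .$$
This completes (1).

The two consequences in Theorem 3 follow by letting $c\uparrow c_\theta$ and $c'\downarrow c_\theta$. They use the monotonicity of $S_\theta$ and the relation $\log\{\bar\Phi(z+c)/\bar\Phi(z)\}=-cz+O(1)$. ∎
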